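# A short proof of mean-square-error stability for non-smooth learning over multitask graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we revisit the decentralized stochastic proximal gradient strategy of Zgheib, Calatroni, Antonini, and Nassif for multitask networks with non-smooth co-regularizers. Their main theorem gives an explicit recursion for the mean-square distance to the regularized optimum. It concludes that this distance is $O(\mu)$ in steady state, where $\mu$ is the step-size, when the regularization strength is $\eta=\kappa\mu^\alpha$ with $\alpha\ge 1/2$. We give a short, self-contained proof of the whole theorem, with the same constants. One elementary lemma shows both that the proximal step barely moves the iterate and that a gradient step barely moves the optimum. The triangle inequality then removes the regularizer from the analysis, so that neither subdifferential calculus nor a vector error recursion is needed. The argument only requires the co-regularizers to be Lipschitz. Finally, a three-agent example shows that the condition $\alpha\ge1/2$ cannot be relaxed.

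**Index Terms.** Decentralized learning, multitask graph, Lipschitz regularization, proximal operator, gradient noise, mean-square-error stability.

## I. Introduction

Devices that learn from their own data streams often need models that are related but not identical. *Multitask* learning lets each device, or *agent*, keep its own model while drawing on those of its neighbors [2]. A common way to express the relationship is to penalize differences across the links of a graph. Quadratic penalties favor models that vary smoothly [3], whereas non-smooth penalties make neighboring models agree exactly, either as whole vectors [4] or in most of their entries [5].

For the non-smooth case, the work [1] studies a strategy in which each agent follows a stochastic gradient step with a local proximal step. Its main result [1, Theorem 1] bounds the mean-square distance between the iterates and the minimizer of the global regularized cost.

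In this paper, we show that this result depends on the co-regularizers only through their Lipschitz constants, and we use this fact to simplify its proof. The tools are the definition of the gradient, the mean-value inequality, and the triangle and Cauchy–Schwarz inequalities.

**Notation.** Boldface letters denote random quantities, and $\|\cdot\|$ is the Euclidean norm. We write $\mathrm{col}\{\cdot\}$ for a stacked column vector, $\mathrm{diag}\{\cdot\}$ for a diagonal matrix, $[x]_j$ for the $j$-th entry of $x$, and $\preceq$ for entrywise comparison.

## II. Problem formulation and decentralized strategy

### A. Problem formulation

We use the setting of [1]. There are $K$ agents on an undirected graph, and $\mathcal N_k$ is the set of neighbors of agent $k$, with $k\notin\mathcal N_k$. Agent $k$ has a strongly convex cost $J_k:\mathbb R^M\to\mathbb R$ with minimizer $w_k^o$. Each link carries a weight $p_{k\ell}=p_{\ell k}>0$ and a real-valued penalty with $f_{k\ell}(x,y)=f_{\ell k}(y,x)$. The co-regularizer of agent $k$ is:

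$$
r_k\big(w_k,\{w_\ell\}_{\ell\in\mathcal N_k}\big)\triangleq\sum_{\ell\in\mathcal N_k}p_{k\ell}f_{k\ell}(w_k,w_\ell).\tag{1}
$$

For a regularization strength $\eta>0$, the network seeks:

$$
\mathrm{col}\{w^o_{k,\eta}\}_{k=1}^K\triangleq\arg\min_{w_1,\dots,w_K}\ \sum_{k=1}^KJ_k(w_k)+\frac\eta2\sum_{k=1}^Kr_k\big(w_k,\{w_\ell\}_{\ell\in\mathcal N_k}\big).\tag{2}
$$

The second sum counts every link twice. Hence the terms of (2) that involve $w_k$ add up to $J_k+\eta r_k$.

### B. Decentralized stochastic proximal gradient strategy

Let $\mathrm{prox}_{g}(v)$ denote the minimizer of $\frac12\|\cdot-v\|^2+g$. Starting from vectors $\boldsymbol w_{k,0}$ with finite second moments, the agents run, for $i\ge1$:

$$
\boldsymbol\psi_{k,i}=\boldsymbol w_{k,i-1}-\mu\nabla J_k(\boldsymbol w_{k,i-1})+\mu\boldsymbol s_{k,i},\tag{3a}
$$

$$
\boldsymbol w_{k,i}=\mathrm{prox}_{\mu\eta\boldsymbol g_{k,i}}(\boldsymbol\psi_{k,i}),\qquad \boldsymbol g_{k,i}\triangleq r_k\big(\cdot,\{\boldsymbol\psi_{\ell,i}\}_{\ell\in\mathcal N_k}\big).\tag{3b}
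$$

Here $\mu>0$ is the step-size. The *gradient noise* $\boldsymbol s_{k,i}$ is the true gradient at $\boldsymbol w_{k,i-1}$ minus the estimate that agent $k$ computes from its data.

### C. Related work and contributions

The closest work is [1], which contains the only proof of the theorem known to us. That proof rewrites (3b) as an implicit subgradient step and derives a vector error recursion with a random integrated Hessian. It then bounds a bias vector through the subdifferential of the network regularizer, and sums a matrix series. We keep from [1] the view of the regularizer as a bounded disturbance. We also keep its estimate of the gradient noise and its weighted splitting of a square, both standard in this area [6], which determine the constants in the statement.

Our other ingredients also have precedents. The work [5] bounds the displacement of the proximal step for $\ell_1$ and reweighted $\ell_1$ penalties. Lemma 1 below is a classical fact of non-smooth analysis [7, Ch. 2], for which we include a direct proof. Combining a contraction with two bounded displacements is the pattern of the growth recursion of Hardt, Recht, and Singer [8].

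Error floors of the form "step-size plus squared bias" are known for biased stochastic gradient descent [9]. There the bias is a function of the previous iterate, whereas the correction in (3b) also depends on the current noise and on the neighbors. The works [10], [11] treat graph regularizers with a different algorithm, based on randomly sampled links.

Relative to [1], our contributions are the following:

- First, we replace the two subdifferential arguments by one lemma, and the vector error recursion by one triangle inequality. What remains is a scalar estimate for an ordinary stochastic gradient step.
- Second, the shorter proof gives slightly more. It holds for every $\eta$, relaxes $\mu<\nu_k/\delta_k^2$ to $\mu\le1/\delta_k$, and covers Lipschitz penalties that are not convex. It also checks that $w^o_{k,\eta}$ stays bounded as $\mu\to0$, a point left implicit in [1].
- Finally, we show that the restriction $\alpha\ge1/2$ is necessary, even for $\ell_1$ penalties.

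## III. Network mean-square-error stability

In this section, we state and prove the theorem under the three assumptions of [1].

**Assumption 1** (Individual costs). Each $J_k$ is twice differentiable, and $\nu_kI_M\le\nabla^2J_k(w)\le\delta_kI_M$ for all $w$, where $0<\nu_k\le\delta_k$.

**Assumption 2** (Gradient noise). Let $\boldsymbol{\mathcal F}_{i-1}$ be generated by the iterates of all agents up to time $i-1$. There are constants $\beta_{s,k}^2,\sigma_{s,k}^2\ge0$ such that:

$$
\mathbb E[\boldsymbol s_{k,i}\mid\boldsymbol{\mathcal F}_{i-1}]=0,\qquad
\mathbb E\big[\|\boldsymbol s_{k,i}\|^2\mid\boldsymbol{\mathcal F}_{i-1}\big]\le\beta_{s,k}^2\|\boldsymbol w_{k,i-1}\|^2+\sigma_{s,k}^2.\tag{4}
$$

**Assumption 3** (Co-regularizers). Each $r_k$ is convex, and at every point its subgradients with respect to $w_k$ have norm at most $e_k$.

We use Assumption 3 only to know that *$r_k$ is $e_k$-Lipschitz in $w_k$, whatever the neighbors' vectors are*. Indeed, with those vectors fixed and $v$ a subgradient at $x$, we have $r_k(x)-r_k(y)\le v^\top(x-y)\le e_k\|x-y\|$.

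The quantity of interest is the mean-square perturbation vector:

$$
\mathrm{MSP}_i\triangleq\mathrm{col}\big\{\mathbb E\|\boldsymbol w_{k,i}-w^o_{k,\eta}\|^2\big\}_{k=1}^K.\tag{5}
$$

**Theorem 1** (Network mean-square-error stability). *Let Assumptions 1–3 hold, let $\eta>0$ and $0<\mu\le\min_k1/\delta_k$, and put $q_k\triangleq1-\mu\nu_k/2\in[\frac12,1)$. Then:*

$$
\mathrm{MSP}_i\preceq A\,\mathrm{MSP}_{i-1}+\mu(c+\mu d),\tag{6}
$$

*where $A=\mathrm{diag}\{a_k\}$, $c=\mathrm{col}\{c_k\}$, and $d=\mathrm{col}\{d_k\}$ have the entries:*

$$
a_k=q_k+\frac{2\mu^2\beta_{s,k}^2}{q_k},\qquad
c_k=\frac{8\eta^2e_k^2}{\nu_k},\qquad
d_k=\frac{2\beta_{s,k}^2\|w^o_{k,\eta}\|^2+\sigma_{s,k}^2}{q_k}.\tag{7}
$$

*Recursion (6) is stable if, in addition,*

$$
\mu<\min_{1\le k\le K}\frac{\nu_k}{4\beta_{s,k}^2+\nu_k^2/2}.\tag{8}
$$

*As $\mu\to0$, we have, uniformly in $\eta$:*

$$
\Big\|\limsup_{i\to\infty}\mathrm{MSP}_i\Big\|_\infty=O(\mu+\eta^2).\tag{9}
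$$

*In particular, this is $O(\mu)$ when $\eta=\kappa\mu^\alpha$ with fixed $\kappa>0$ and $\alpha\ge\frac12$.*

The quantities $A$, $c$, and $d$ are those of [1, Theorem 1]. The step-size condition there consists of (8) and $\mu<\min_k\nu_k/\delta_k^2$. Since $\nu_k/\delta_k^2\le1/\delta_k$, Theorem 1 contains that result. A step-size restriction is already needed for (6), as the Appendix shows.

The proof uses one lemma.

**Lemma 1** (Minimizers under a Lipschitz penalty). *Let $F:\mathbb R^M\to\mathbb R$ be differentiable and let $g:\mathbb R^M\to\mathbb R$ be $L$-Lipschitz. If $x$ minimizes $F+g$, then $\|\nabla F(x)\|\le L$.*

*Proof.* Let $u=\nabla F(x)$. For $t>0$, minimality gives $F(x)-F(x-tu)\le g(x-tu)-g(x)\le tL\|u\|$. Dividing by $t$ and letting $t\to0$ yields $\|u\|^2\le L\|u\|$. ∎

*Proof of Theorem 1.* Fix an agent and drop the index $k$. Write $w^\star=w^o_{k,\eta}$ and $m_i=\mathbb E\|\boldsymbol w_i-w^\star\|^2$. Let $T(w)\triangleq w-\mu\nabla J(w)$, so that $\boldsymbol\psi_i=T(\boldsymbol w_{i-1})+\mu\boldsymbol s_i$.

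By (3b), $\boldsymbol w_i$ minimizes $\frac12\|\cdot-\boldsymbol\psi_i\|^2$ plus a $\mu\eta e$-Lipschitz function. By (2), with the other agents held at their optimal vectors, $w^\star$ minimizes $\mu J$ plus a $\mu\eta e$-Lipschitz function. Lemma 1 therefore gives:

$$
\|\boldsymbol w_i-\boldsymbol\psi_i\|\le\mu\eta e,\qquad
\|T(w^\star)-w^\star\|=\mu\|\nabla J(w^\star)\|\le\mu\eta e.\tag{10}
$$

By the triangle inequality, every realization satisfies:

$$
\boxed{\ \|\boldsymbol w_i-w^\star\|\le\|\boldsymbol\psi_i-T(w^\star)\|+2\mu\eta e.\ }\tag{11}
$$

The graph and the regularizer play no further role.

The Jacobian $I_M-\mu\nabla^2J$ of $T$ is symmetric with eigenvalues in $[0,q]$, so $T$ is $q$-Lipschitz by the mean-value inequality. Hence:

$$
\begin{aligned}
\mathbb E\|\boldsymbol\psi_i-T(w^\star)\|^2
&\overset{\text{(a)}}=\mathbb E\|T(\boldsymbol w_{i-1})-T(w^\star)\|^2+\mu^2\,\mathbb E\|\boldsymbol s_i\|^2\\
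&\overset{\text{(b)}}\le q^2m_{i-1}+\mu^2\big(2\beta_s^2m_{i-1}+2\beta_s^2\|w^\star\|^2+\sigma_s^2\big)\\
&=q\,(a\,m_{i-1}+\mu^2d).
\end{aligned}\tag{12}
$$

Step (a) holds because the noise has zero conditional mean. Step (b) uses (4) and $\|w\|^2\le2\|w-w^\star\|^2+2\|w^\star\|^2$.

Now square (11), apply the Cauchy–Schwarz inequality in the form $(x+y)^2\le x^2/q+y^2/(1-q)$, and take expectations. Since $1-q=\mu\nu/2$, we obtain:

$$
m_i\le a\,m_{i-1}+\mu^2d+\frac{(2\mu\eta e)^2}{\mu\nu/2}=a\,m_{i-1}+\mu(c+\mu d).\tag{13}
$$

This is (6). By induction, all the moments above are finite.

Finally, $a>0$ and $1-a=\frac{\mu}{2q}\big(\nu-\mu(4\beta_s^2+\nu^2/2)\big)$. Thus (8) gives $a<1$, which is stability, and iterating (13) yields:

$$
\limsup_{i\to\infty}m_i\le\frac{\mu(c+\mu d)}{1-a}=\frac{2q\,(c+\mu d)}{\nu-\mu(4\beta_s^2+\nu^2/2)}.\tag{14}
$$

Strong convexity and (10) give $\nu\|w^\star-w^o\|\le\|\nabla J(w^\star)\|\le\eta e$, so that $d=O(1+\eta^2)$. Moreover, $c=O(\eta^2)$, and the last denominator in (14) tends to $\nu$ as $\mu\to0$. Taking the maximum over the $K$ agents proves (9). ∎

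## IV. Other co-regularizers and sharpness of the bound

The proof of the theorem is now complete. In this section, we record what else it covers and show that its order in $\eta$ cannot be improved.

### A. Non-convex and reweighted $\ell_1$ co-regularizers

Lemma 1 does not require convexity. Theorem 1 therefore holds whenever each $r_k$ is $e_k$-Lipschitz in $w_k$, for any minimizer in (2) and any measurable choice of minimizer in (3b). An example is the log-sum penalty with parameter $\epsilon>0$:

$$
f_{k\ell}(x,y)=\sum_{j=1}^M\ln\Big(1+\frac{|[x-y]_j|}{\epsilon}\Big),\qquad
e_k=\frac{\sqrt M}{\epsilon}\sum_{\ell\in\mathcal N_k}p_{k\ell}.\tag{15}
$$

The two applications of Lemma 1 need not even involve the same penalty. The reweighted $\ell_1$ scheme [12], [5], which is simulated in [1], runs (3b) with:

$$
\boldsymbol g_{k,i}(w)=\sum_{\ell\in\mathcal N_k}p_{k\ell}\sum_{j=1}^M\frac{|[w-\boldsymbol\psi_{\ell,i}]_j|}{\epsilon+|[\boldsymbol\psi_{k,i}-\boldsymbol\psi_{\ell,i}]_j|}.\tag{16}
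$$

This function is Lipschitz with the constant $e_k$ in (15). Consequently, Theorem 1 holds for the reweighted scheme, with the error measured from any minimizer of (2) under the penalty (15).

### B. Necessity of the condition $\alpha\ge1/2$

One might expect an argument that makes fuller use of convexity to improve the term $\eta^2$ in (9). The next example rules this out under Assumptions 1–3. Its mechanism resembles the stalling of coordinate descent on the fused lasso [13].

**Example 1** (Three agents on a path). Take the path $1$–$2$–$3$ with $M=1$, unit weights, $f_{k\ell}(x,y)=|x-y|$, and exact gradients. Let $J_1(w)=J_2(w)=\frac12w^2$ and $J_3(w)=\frac12(w-1)^2$. Assumptions 1–3 hold. Let $0<\mu<1$ and $0<\eta\le\frac23$.

We first find the optimum. The penalty in (2) satisfies:

$$
\eta\big(|w_1-w_2|+|w_2-w_3|\big)\ge\eta\Big(\tfrac12(w_2-w_1)+(w_3-w_2)\Big).\tag{17}
$$

With the right-hand side in place of the penalty, the cost is minimized at $(\eta/2,\ \eta/2,\ 1-\eta)$. Equality holds in (17) at this point, so it also solves (2).

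We next follow the iterates. On the real line, the proximal point of a convex function $g$ at $v$ lies between $v$ and any minimizer of $g$. Indeed, projecting an outside point onto that interval brings it closer to $v$ without increasing $g$.

Here $\psi_{2,i}$ minimizes $g_{1,i}=|\cdot-\psi_{2,i}|$, and $\psi_{1,i}$ minimizes $g_{2,i}=|\cdot-\psi_{1,i}|+|\cdot-\psi_{3,i}|$. Both $w_{1,i}$ and $w_{2,i}$ therefore lie between $\psi_{1,i}=(1-\mu)w_{1,i-1}$ and $\psi_{2,i}=(1-\mu)w_{2,i-1}$, so that:

$$
\max\{|w_{1,i}|,|w_{2,i}|\}\le(1-\mu)\max\{|w_{1,i-1}|,|w_{2,i-1}|\}.\tag{18}
$$

From any starting point, $w_{1,i}\to0$, and the squared error of agent $1$ tends to $\eta^2/4$. For $\eta=\kappa\mu^\alpha$ with $0<\alpha<\frac12$, this is not $O(\mu)$. For fixed $\eta\le\frac23$, it does not even vanish as $\mu\to0$.

## V. Conclusion

In this work, we gave a short proof of the stability theorem of [1], including its explicit recursion and step-size condition. A single lemma on Lipschitz penalties controls both the proximal step and the regularized optimum, which reduces the network analysis to one stochastic gradient step at one agent. The same proof covers non-convex Lipschitz and reweighted $\ell_1$ co-regularizers. An example showed that the resulting order in the regularization strength is attained.

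## Appendix: Recursion (6) requires a step-size restriction

In [1], the step-size condition is stated after the recursion, but $\mu<\min_k\nu_k/\delta_k^2$ is used to derive it. Some such restriction is unavoidable.

Take two linked agents with $M=2$, the $\ell_1$ penalty, exact gradients, and $J_k(w)=\frac12w^\top\mathrm{diag}\{1,4\}w$. Then $\nu_k=1$ and $w^o_{k,\eta}=0$. With $\mu=1$ and the common starting point $\mathrm{col}\{0,\tau\}$, both agents move to $\mathrm{col}\{0,-3\tau\}$. Recursion (6) would read $9\tau^2\le\tau^2/2+c_k$, which fails for large $\tau$.
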